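# A complexity dichotomy for robust Nash equilibrium problems in two-person zero-sum games with spherical uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Nash equilibrium is a strategy profile at which every player minimizes his worst cost over given uncertainty sets. In the spherical model, player $i$ allows for an error of Frobenius norm at most $\rho_i$ in his cost matrix and an error of Euclidean norm at most $\sigma_i$ in his opponent's mixed strategy. Such equilibria are known to solve a nonlinear semidefinite complementarity problem (SDCP), but this does not tell us whether they can be computed efficiently.

In this paper, we settle that question for two-person games whose nominal game is zero-sum. Fix the four rational radii, and let the accuracy $\varepsilon$ be given in binary. We show that an $\varepsilon$-equilibrium can be computed in polynomial time if $\sigma_1\sigma_2(\rho_1+\rho_2)=0$, and that the problem is PPAD-complete otherwise. Thus either kind of uncertainty alone preserves the tractability of zero-sum games, whereas the two together make them as hard as general bimatrix games. The hard instances have exponentially large entries and exponentially small $\varepsilon$. For all radii, we give an algorithm whose running time is polynomial in the input length, the magnitude of the entries and $1/\varepsilon$. We also show that the $N$-person problem with quadratic costs and positive radii has an exact *linear* SDCP reformulation.

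## Contents

1. Introduction
2. Robust Nash equilibria and duality for the worst cost
3. Linear complementarity reformulation of robust Nash equilibrium problems
4. Polynomial-time algorithms for zero-sum games
5. PPAD-completeness under both kinds of uncertainty
6. Concluding remarks

## 1 Introduction

The players of a real game seldom know their costs exactly, and the strategy that an opponent carries out may differ from the intended one. Consider a game in which players 1 and 2 choose mixed strategies $x$ and $y$, and player 1 pays $x^\top Ay$ to player 2. With exact data, an equilibrium is found by linear programming. With uncertain data, the robust optimization approach lets the players minimize the worst costs

$$
\begin{aligned}
f_1(x,y)&:=\max\{x^\top(A+E)(y+\delta)\mid \|E\|_F\le\rho_1,\ \|\delta\|\le\sigma_1,\ \mathbf 1^\top\delta=0\},\\
f_2(x,y)&:=\max\{-(x+\delta)^\top(A+E)y\mid \|E\|_F\le\rho_2,\ \|\delta\|\le\sigma_2,\ \mathbf 1^\top\delta=0\}.
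\end{aligned}\tag{1.1}
$$

The resulting game is in general no longer zero-sum. Its equilibria are called *robust Nash equilibria*.

This concept is due to Aghassi and Bertsimas [2] and to Hayashi, Yamashita and Fukushima [7]. The latter obtained a second-order cone complementarity problem (SOCCP) when only one kind of uncertainty is present. Nishimura [12], and then Nishimura, Hayashi and Fukushima [13], treated both kinds together and obtained a nonlinear SDCP. The thesis [12] closes by asking for a linear SDCP, with the aim of using efficient algorithms.

On the other hand, finding a Nash equilibrium of a general bimatrix game is complete for the class PPAD [3, 4, 14], so efficient algorithms can be expected only for structured games. Zero-sum games are the basic example. McMahan, Artiglio and Xie [10] showed that robust equilibria of zero-sum games are PPAD-hard when the uncertainty set for the payoffs is part of the input. They also gave a polynomial-time algorithm under a decomposability condition on that set. Lanzetti et al. [9] proved membership in PPAD for a model in which strategies are perturbed by optimal transport. In (1.1), however, the uncertainty sets are fixed balls and cannot encode a hard instance. To our knowledge, the complexity of this model was unknown even for $\sigma_1=\sigma_2=0$.

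In this paper, we determine the complexity of (1.1) for every choice of the radii. With the accuracy given in binary, the problem is solvable in polynomial time if

$$\sigma_1\sigma_2(\rho_1+\rho_2)=0,\tag{1.2}$$

and it is PPAD-complete for all fixed rational radii that violate (1.2), however small they are (Theorem 5.6). For zero-sum games, the model of [7] is therefore tractable and that of [12, 13] is not, unless every problem in PPAD can be solved in polynomial time. The hardness concerns high accuracy relative to the size of the entries, and we complement it with an approximation scheme (Theorem 4.4). We also give the linear SDCP asked for in [12] (Theorem 3.1). By the hardness result, linearity alone does not lead to an efficient algorithm.

Several of our tools come from the study of bimatrix games of fixed rank. Adsul et al. [1] used bisection over a family of zero-sum problems for games of rank one. Kannan and Theobald [8] used a grid search over a few parameters. Mehta [11] proved that planar piecewise linear fixed point problems are PPAD-hard, and evaluated circuits by a linear program with rapidly decreasing weights. Two ingredients are specific to (1.1): a hidden saddle point structure when one $\sigma_i$ vanishes, and a mechanism by which the two uncertainties together force a player to copy his opponent's strategy.

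The paper is organized as follows. Section 2 states the problem and derives a dual formula for the worst cost. Section 3 gives the linear reformulation. Section 4 contains the algorithms, and Section 5 proves PPAD-completeness.

We use the following notation. $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the vector of ones. We put $\Delta_n:=\{y\in\mathbb R^n_+\mid\mathbf 1^\top y=1\}$ and $\mathcal D_\sigma:=\{\delta\mid\|\delta\|\le\sigma,\ \mathbf 1^\top\delta=0\}$. The matrix $P$ is the orthogonal projection onto $\mathbf 1^\perp$, so that $\|y\|^2=1/n+\|Py\|^2$ for $y\in\Delta_n$. The second-order cone is $\mathcal K:=\{(a_0,a)\mid\|a\|\le a_0\}$. Dimensions are determined by the context.

## 2 Robust Nash equilibria and duality for the worst cost

### 2.1 The problem

Let $A\in\mathbb R^{m\times n}$. As in [12], every player is assumed to have at least three pure strategies. Maximizing over $E$ in (1.1) gives

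$$
\begin{aligned}
f_1(x,y)&=\max_{\delta\in\mathcal D_{\sigma_1}}\{x^\top A(y+\delta)+\rho_1\|x\|\|y+\delta\|\},\\
f_2(x,y)&=\max_{\delta\in\mathcal D_{\sigma_2}}\{-(x+\delta)^\top Ay+\rho_2\|y\|\|x+\delta\|\}.
\end{aligned}\tag{2.1}
$$

Each $f_i$ is convex in player $i$'s strategy. On $\Delta_m\times\Delta_n$, it is Lipschitz in each argument with constant $(1+\sigma_i)(\|A\|_F+\rho_i)$, and it changes by at most $(1+\sigma_i)\|A-A'\|_F$ when $A$ is replaced by $A'$. Interchanging the players amounts to replacing $A$ by $-A^\top$.

**Definition 2.1.** The *regrets* at $(x,y)\in\Delta_m\times\Delta_n$ are $f_1(x,y)-\min_{x'}f_1(x',y)$ and $f_2(x,y)-\min_{y'}f_2(x,y')$. The pair is an *$\varepsilon$-equilibrium* if both are at most $\varepsilon$. For fixed nonnegative rational radii, problem RNE asks for a rational $\varepsilon$-equilibrium, given a rational matrix $A$ and a rational $\varepsilon\in(0,1)$, both in binary.

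### 2.2 A dual formula

The worst cost is the maximum of a convex function over a ball. Its hidden convexity was established in [12] by semidefinite duality. We need the following version, which has a single dual variable.

**Proposition 2.2.** *Let $n\ge3$, $y\in\Delta_n$, $z\in\mathbb R^n$ and $\alpha,\sigma\ge0$. Then*

$$
\max_{\delta\in\mathcal D_\sigma}\{z^\top\delta+\alpha\|y+\delta\|\}
=\max_{\delta\in\mathcal D_\sigma}\Big\{z^\top\delta+\alpha\sqrt{\|y\|^2+\sigma^2+2y^\top\delta}\Big\},\tag{2.2}
$$

*and this value equals*

$$
\inf_{\kappa>0}\Big\{\frac{\alpha^2}{2\kappa}+\frac\kappa2(\|y\|^2+\sigma^2)+\sigma\|Pz+\kappa Py\|\Big\}.\tag{2.3}
$$

*If $\alpha>0$, the infimum is attained at some $\kappa\le\alpha\sqrt n$.*

*Proof.* Put $p(\delta):=\|y\|^2+\sigma^2+2y^\top\delta$. On $\mathcal D_\sigma$ we have $1/n\le\|y+\delta\|^2\le p(\delta)\le(1+\sigma)^2$, and $p(\delta)=\|y+\delta\|^2$ when $\|\delta\|=\sigma$. Since $n\ge3$, there is a vector $w\ne0$ orthogonal to $\mathbf 1$ and $y$ with $z^\top w\ge0$. Moving $\delta$ along $w$ until $\|\delta\|=\sigma$ preserves $p(\delta)$ and does not decrease $z^\top\delta$. This proves (2.2).

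For $\alpha=0$, formula (2.3) follows by letting $\kappa\to0$. For $\alpha>0$, we have

$$\alpha\sqrt{p(\delta)}=\min_{\kappa>0}\Big\{\frac{\alpha^2}{2\kappa}+\frac\kappa2p(\delta)\Big\},$$

with minimizer in $[\alpha/(1+\sigma),\alpha\sqrt n]$. The expression in braces is convex in $\kappa$ and affine in $\delta$. By the minimax theorem, we may maximize over $\delta$ first, which gives (2.3). □

Replacing $\kappa$ by $\max\{\kappa,\zeta\}$ increases the expression in (2.3) by at most $(1+\sigma)^2\zeta$. Hence the worst costs can be evaluated to any accuracy by convex minimization over an interval.

### 2.3 Computational tools

We use the following standard facts.

**(T1)** Consider a convex function on an interval, a simplex, or the intersection of a simplex with a ball about its barycenter. Suppose that it is at most exponentially large in the input length and can be evaluated to any accuracy in polynomial time. Then an $\varepsilon$-minimizer can be found in time polynomial in the input length and $\log(1/\varepsilon)$ [6, Chapter 4].

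**(T2)** If $g-\lambda\|\cdot\|^2$ is convex with $\lambda>0$, and $x$ minimizes $g$ over a convex set, then $g(x')\ge g(x)+\lambda\|x'-x\|^2$ on that set. Hence (T1) also approximates the minimizer. Moreover, if two such functions differ by at most $\zeta$, their minimizers are at distance at most $\sqrt{\zeta/\lambda}$.

## 3 Linear complementarity reformulation of robust Nash equilibrium problems

In this section only, we consider the $N$-person model of [12, Section 5.2], with no zero-sum assumption. Given the opponents' mixed strategies $y^j$, a player minimizes over $\Delta_m$ the worst cost

$$
f(x)=\tfrac12x^\top Qx+\sum_j\max_{\delta\in\mathcal D_{\sigma_j}}\{x^\top A_j(y^j+\delta)+\rho_j\|x\|\|y^j+\delta\|\},\qquad Q\succeq0.\tag{3.1}
$$

For each opponent $j$, introduce vectors $\delta,w,\xi$ and scalars $\delta_0,w_0,\alpha,\phi,\nu$. Suppressing the index $j$ on these variables and on $A,y,\rho,\sigma$, impose

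$$
\begin{gathered}
\mathcal K\ni(\phi,\,y+\delta,\,\delta_0)\perp(\rho\alpha,\,-w,\,-w_0)\in\mathcal K,\\
\mathcal K\ni(\alpha,\,x)\perp(\rho\phi,\,-\xi)\in\mathcal K,\\
\mathcal K\ni(\sigma,\,\delta,\,\delta_0)\perp(\nu,\,-P(A^\top x+w),\,-w_0)\in\mathcal K,\\
\mathbf 1^\top\delta=0,\qquad\nu\ge\sigma\mathbf 1^\top w.
\end{gathered}\tag{3.2}
$$

With one more scalar $\lambda$, impose also

$$
0\le x\perp Qx+\sum_j\big(A_j(y^j+\delta^j)+\xi^j\big)-\lambda\mathbf 1\ge0,\qquad\mathbf 1^\top x=1.\tag{3.3}
$$

Every expression in (3.2) and (3.3) is affine in all the variables, including the $y^j$.

**Theorem 3.1.** *Suppose that all $\rho_j$ and $\sigma_j$ are positive. Then $x$ minimizes (3.1) over $\Delta_m$ if and only if it extends to a solution of (3.2)–(3.3). Consequently, the robust Nash equilibria are exactly the strategy components of the solutions of the linear SOCCP formed by these conditions for all players.*

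*Proof.* By (2.2), $f(x)$ is the maximum over $\delta^j\in\mathcal D_{\sigma_j}$ of

$$
L(x,\delta):=\tfrac12x^\top Qx+\sum_j\big(x^\top A_j(y^j+\delta^j)+\rho_j\|x\|\phi_j\big),
$$

where $\phi_j:=(\|y^j\|^2+\sigma_j^2+2(y^j)^\top\delta^j)^{1/2}$. The function $L$ is convex in $x$ and concave in $\delta$. Hence $x$ minimizes $f$ if and only if it is part of a saddle point of $L$. The optimality condition in $x$ is (3.3) with $\xi^j=\rho_j\phi_jx/\|x\|$. With $\kappa:=\rho\|x\|/\phi$, the optimality condition in each $\delta$ is

$$
P(A^\top x+\kappa y)=\mu\delta,\qquad\mu\ge0,\qquad\mu(\sigma^2-\|\delta\|^2)=0.\tag{3.4}
$$

For $a_0,b_0>0$, the Cauchy–Schwarz inequality shows that $\mathcal K\ni(a_0,a)\perp(b_0,-b)\in\mathcal K$ holds if and only if $\|a\|=a_0$ and $b=(b_0/a_0)a$.

Suppose that (3.2)–(3.3) hold. Then $\alpha\ge\|x\|>0$ and $\phi\ge\|y+\delta\|>0$. The first two lines of (3.2) therefore give

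$$\alpha=\|x\|,\quad\phi=\|(y+\delta,\delta_0)\|,\quad\xi=\rho\phi x/\|x\|,\quad(w,w_0)=\kappa(y+\delta,\delta_0).$$

In particular, $\mathbf 1^\top w=\kappa$, so $\mu:=\nu/\sigma-\kappa\ge0$ and $\nu>0$. The third line now gives $\|\delta\|^2+\delta_0^2=\sigma^2$, so that $\phi$ has the value required in $L$. It also gives $P(A^\top x+\kappa y)=\mu\delta$ and $\mu\delta_0=0$. Thus (3.4) holds, and $(x,\delta)$ is a saddle point.

Conversely, given a saddle point, put $\delta_0:=(\sigma^2-\|\delta\|^2)^{1/2}$ and $\nu:=\sigma(\kappa+\mu)$, and define the other variables by the formulas above. They satisfy (3.2)–(3.3). □

Let $\operatorname{Arw}(a)$ be the arrow matrix of $a$, which is positive semidefinite exactly when $a\in\mathcal K$. The adjoint map $\operatorname{Arw}^*$ sends the positive semidefinite cone onto $\mathcal K$. Hence $\mathcal K\ni a\perp b\in\mathcal K$ holds if and only if $0\preceq\operatorname{Arw}(a)\perp Z\succeq0$ for some $Z$ with $\operatorname{Arw}^*(Z)=b$. Theorem 3.1 thus also yields a linear SDCP with linear side constraints.

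## 4 Polynomial-time algorithms for zero-sum games

We return to the game (1.1). In this section, $C\ge1$ denotes a quantity bounded by a fixed polynomial in $m$, $n$, $\|A\|_F$ and the radii. Its value may change from line to line.

### 4.1 A bisection method

The main case is $\sigma_2=0$. Among strategies of a given norm, player 2 then prefers those that maximize $x^\top Ay$. We will see that the same strategies maximize the worst cost of player 1. This suggests treating the norm as a parameter.

Write $\rho=\rho_1$ and $\sigma=\sigma_1$. For $r\in[0,1]$, let $Y_r:=\{y\in\Delta_n\mid\|Py\|\le r\}$. On $\Delta_m\times Y_r$, define

$$
H_r(x,y):=x^\top Ay+\inf_{0<\kappa\le1+\rho n}\Big\{\frac{\rho^2\|x\|^2}{2\kappa}+\frac\kappa2\Big(\frac1n+r^2+\sigma^2\Big)+\sigma\sqrt{T}\Big\},
$$

where $T$ has the two equivalent forms

$$T=\|PA^\top x+\kappa Py\|^2+\kappa^2(r^2-\|Py\|^2),\tag{4.1}$$

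$$T=\|PA^\top x\|^2+2\kappa\big(x^\top Ay-x^\top A\mathbf 1/n\big)+\kappa^2r^2.\tag{4.2}$$

Put $V_r(x):=\max_{y\in Y_r}H_r(x,y)$ and $w_r(x):=\max_{y\in Y_r}x^\top Ay$.

**Proposition 4.1.** *The following statements hold.*

(a) *$H_r$ is continuous, convex in $x$ and concave in $y$.*

(b) *$V_r(x)-H_r(x,y)\ge w_r(x)-x^\top Ay$.*

(c) *$0\le H_r(x,y)-f_1(x,y)\le C(r-\|Py\|)^{1/2}$.*

(d) *$|V_r(x)-V_{r'}(x)|\le C|r-r'|^{1/2}$, and $V_r(x)$ can be evaluated to any accuracy in polynomial time.*

*Proof.* Restricting the infimum to $\kappa\ge\zeta$ changes it by at most $C\zeta$. Hence $H_r$ is a uniform limit of continuous functions. By (4.1), $\sqrt T$ is the norm of a linear function of $(x,\kappa)$. The expression in braces is therefore jointly convex in $(x,\kappa)$, and $H_r$ is convex in $x$. By (4.2), $T$ is affine in $y$, so $H_r$ is concave in $y$. This proves (a).

By (4.2), the infimum depends on $y$ only through $x^\top Ay$, and it is nondecreasing in that quantity. Thus $V_r(x)$ is obtained by substituting $w_r(x)$ for $x^\top Ay$, and (b) follows.

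Statement (c) follows by comparing (4.1) with (2.3), where $z=A^\top x$ and $\alpha=\rho\|x\|$.

For $r'<r$, any point of $Y_r$ can be moved into $Y_{r'}$ by a step of length at most $r-r'$ toward the barycenter. Hence $|w_r(x)-w_{r'}(x)|\le C|r-r'|$, and (4.2) gives the inequality in (d). To evaluate $V_r(x)$, apply (T1) first to $w_r(x)$ and then to the minimization over $\kappa$. □

Let $\lambda:=\varepsilon/4$, and let $\nu\in(0,\lambda)$ be chosen below. Define

$$
\beta(x):=\operatorname*{argmin}_{y\in\Delta_n}\{f_2(x,y)+\lambda\|y\|^2\},\qquad
\xi(r):=\operatorname*{argmin}_{x\in\Delta_m}\{V_r(x)+\nu\|x\|^2\},
$$

$$\varphi(r):=\|P\beta(\xi(r))\|-r.$$

**Proposition 4.2.** *Suppose that $\sigma_2=0$ and $|\varphi(r)|\le\nu$. Then, at $x:=\xi(r)$ and $y:=\beta(x)$, the regrets of players 1 and 2 are at most $C(\nu/\lambda)^{1/4}$ and $\lambda$, respectively.*

*Proof.* The bound for player 2 follows from the definition of $\beta$. For player 1, note that $V_r(x)\le\min V_r+\nu$. By Proposition 4.1(a) and the minimax theorem, there is $y^*\in Y_r$ such that

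$$H_r(x',y^*)\ge V_r(x)-\nu\qquad\text{for all }x'\in\Delta_m.\tag{4.3}$$

We first show that $y^*$ is close to $y$. Taking $x'=x$ in (4.3) and using Proposition 4.1(b), we get $x^\top Ay^*\ge w_r(x)-\nu$. Since $y$ is within distance $\nu$ of $Y_r$, it follows that $x^\top Ay^*\ge x^\top Ay-C\nu$. Moreover, $\|Py^*\|\le r\le\|Py\|+\nu$, and so $\|y^*\|\le\|y\|+\nu$. Because $f_2(x,y)=-x^\top Ay+\rho_2\|x\|\|y\|$, we obtain

$$f_2(x,y^*)+\lambda\|y^*\|^2\le f_2(x,y)+\lambda\|y\|^2+C\nu.$$

By (T2), $\|y^*-y\|\le C(\nu/\lambda)^{1/2}$. Consequently, $r-\|Py^*\|\le C(\nu/\lambda)^{1/2}$.

Proposition 4.1(c) and (4.3) now give, for every $x'$,

$$f_1(x,y^*)\le V_r(x)\le H_r(x',y^*)+\nu\le f_1(x',y^*)+C(\nu/\lambda)^{1/4}.$$

Replacing $y^*$ by $y$ changes both ends by at most $C(\nu/\lambda)^{1/2}$. □

**Theorem 4.3.** *If (1.2) holds, then RNE is solvable in polynomial time.*

*Proof.* If $\rho_1=\rho_2=0$, the regrets are the same as in the zero-sum game with the convex–concave cost

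$$S(x,y):=x^\top Ay+\sigma_1\|PA^\top x\|-\sigma_2\|PAy\|.$$

An $\varepsilon/2$-minimizer of $\max_yS$ and an $\varepsilon/2$-maximizer of $\min_xS$ form an $\varepsilon$-equilibrium. Both are found by (T1).

Otherwise we may assume $\sigma_2=0$, after interchanging the players if necessary. Choose $\nu:=\lambda(\lambda/C)^4$ with $C$ as in Proposition 4.2, so that both regrets there are at most $\varepsilon/4$.

We have $\varphi(0)\ge0\ge\varphi(1)$. By (T2) and Proposition 4.1(d), $\varphi$ is Hölder continuous with exponent $1/8$ and a constant polynomial in $C/\varepsilon$. By (T1) and (T2), it can be evaluated to any accuracy in polynomial time.

Apply bisection, evaluating $\varphi$ at each midpoint with error at most $\nu/3$. If the computed value has modulus at most $2\nu/3$, then $|\varphi|\le\nu$ at that point, and we stop. Otherwise its sign is correct, and we keep a half interval that contains a zero. After $O(\log(C/\varepsilon))$ steps, we have $|\varphi|\le\nu/3$ on the whole interval, so the method stops. Sufficiently accurate rational approximations of $\xi(r)$ and $\beta(\xi(r))$ then form an $\varepsilon$-equilibrium. □

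### 4.2 An approximation scheme for arbitrary radii

**Theorem 4.4.** *For all radii, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length, $\|A\|_F$ and $1/\varepsilon$.*

*Proof.* Let $\lambda\in(0,1)$, and let $M:=\lceil\|A\|_F+2+(\rho_1+\rho_2)(m+n)\rceil$. For $(\kappa,\nu)\in[\lambda,M]^2$, define

$$
U_1:=x^\top Ay+\lambda\|x\|^2+\frac{\rho_1^2\|x\|^2}{2\kappa}+\frac\kappa2(\|y\|^2+\sigma_1^2)+\frac{\sigma_1}2\Big(\frac{\|PA^\top x+\kappa Py\|^2}\nu+\nu\Big).
$$

Let $F_1(x,y)$ be the minimum of $U_1$ over $(\kappa,\nu)$. Define $U_2$ and $F_2$ symmetrically, with their own two parameters. By Proposition 2.2 and the remark after it, $f_i\le F_i\le f_i+C\lambda$.

Since $U_1$ is jointly convex in $(x,\kappa,\nu)$, the continuous function $F_1$ is convex in $x$. Likewise, $F_2$ is convex in $y$. Hence the game $(F_1,F_2)$ has an equilibrium $(x^*,y^*)$. We take $\lambda=\varepsilon/C$ so small that this is an $\varepsilon/4$-equilibrium of (1.1).

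Let $\pi^*\in[\lambda,M]^4$ collect the minimizing parameters at $(x^*,y^*)$. With the parameters fixed at $\pi^*$, we have $U_i\ge F_i$, with equality at $(x^*,y^*)$. So this pair is also an equilibrium of $(U_1,U_2)$.

For any fixed parameter vector $\pi$, expanding the square gives

$$U_1=(1+\sigma_1\kappa/\nu)\big(x^\top Ay+q_1(x;\pi)\big)+\text{(terms independent of }x),$$

where $q_1$ is a quadratic function and $q_1-(\lambda^2/C)\|x\|^2$ is convex. A symmetric formula holds for $U_2$. The equilibrium of $(U_1,U_2)$ is therefore the unique saddle point of

$$S_\pi(x,y):=x^\top Ay+q_1(x;\pi)-q_2(y;\pi).$$

The function $S_\pi$ is Lipschitz in $\pi$, with a constant polynomial in $C/\lambda$. Applying (T2) to $\max_yS_\pi$ and $-\min_xS_\pi$, we see that its saddle point is Hölder continuous in $\pi$, with exponent $1/2$ and a constant of the same kind.

A grid in $[\lambda,M]^4$ with polynomially many points thus contains a $\pi$ whose saddle point is an $\varepsilon/2$-equilibrium. Use (T1) to approximate the saddle point and its regrets at every grid point, and return the best pair. □

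## 5 PPAD-completeness under both kinds of uncertainty

We first record membership.

**Proposition 5.1.** *For all radii, RNE belongs to PPAD.*

*Proof.* Map $(x,y)$ to the pair of minimizers of $f_1(\cdot,y)+\frac\varepsilon2\|\cdot\|^2$ and $f_2(x,\cdot)+\frac\varepsilon2\|\cdot\|^2$. By (T1) and (T2), this self-map of $\Delta_m\times\Delta_n$ can be approximated in polynomial time, and it is Hölder continuous with a constant of polynomial bit length. Finding an approximate fixed point of such a map is in PPAD: apply [5, Proposition 2.2] to a piecewise linear interpolation on a fine grid. A point moved by at most $\varepsilon/C$, with $C$ as in Section 4, is an $\varepsilon$-equilibrium. □

For hardness, we may make the following assumption, after interchanging the players if necessary.

**Assumption 1.** *The radii are fixed, $\rho:=\rho_1$, $\sigma:=\sigma_1$ and $\sigma_2$ are positive, and $\rho_2\ge0$.*

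### 5.1 Planar fixed point problems

**Theorem 5.2** (Mehta [11, Theorem 14]). *Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants and the operations $+$, $\max$ and multiplication by a rational constant. Finding a fixed point of $F$ is PPAD-hard.*

It suffices to find $s$ with $\|F(s)-s\|\le2^{-N}$, where $N$ is a suitable polynomial in the size of the circuit (cf. [5]). Indeed, consider the polyhedron on which every max gate selects the same argument as at $s$. Minimizing $\|F(s')-s'\|_\infty$ over it is a linear program with data of polynomial size. Its value is either zero or greater than $2^{-N}$, so solving it yields a fixed point.

In Sections 5.1 and 5.3, the constants in $O(\cdot)$ are at most exponential in a polynomial of the circuit size. They do not depend on the small parameters $\zeta$ and $\theta$.

Using $\max\{a,b\}=b+\max\{0,a-b\}$, we write the circuit as

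$$g_k=\max\{0,\ell_k(s,g)\}\quad(k=1,\dots,q),\qquad F(s)-s=\ell(s,g).$$

Here $\ell_k$ and $\ell$ are affine with coefficients of polynomial size, and $\ell_k$ involves only $s$ and $g_1,\dots,g_{k-1}$. Let $L\ge1$ be an integer bounding the moduli of all these coefficients. For $t=(\tilde s,g,h)\in\mathbb R^2\times\mathbb R^q\times\mathbb R^q$, define the affine functions

$$
r_k(t):=g_k-h_k-\ell_k(\tilde s,g),\qquad o(t):=\ell(\tilde s,g),\qquad
\psi(t):=\tilde s_1+\tilde s_2+\sum_{k=1}^q(4L)^{-k}(g_k+h_k).
$$

For $s\in[0,1]^2$, let $t^*(s):=(s,g^*,h^*)$, where $g^*$ consists of the gate values at $s$ and $h_k^*:=\max\{0,-\ell_k(s,g^*)\}$. Then $t^*(s)\ge0$, $t^*(s)=O(1)$, $r_k(t^*(s))=0$ and $o(t^*(s))=F(s)-s$.

The next proposition is a stable version of the linear program in [11].

**Proposition 5.3.** *Suppose that $t\ge0$, $\|\tilde s-s\|_\infty\le\zeta$, $|r_k(t)|\le\zeta$ for all $k$, and $\psi(t)\le\psi(t^*(s))+\zeta$. Then $o(t)=F(s)-s+O(\zeta)$.*

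*Proof.* Put $a_k:=|(g_k-h_k)-(g_k^*-h_k^*)|$, $b_k:=|g_k-g_k^*|$ and $c_k:=(4L)^{-k}$. The hypotheses give

$$a_k\le(1+2L)\zeta+L\sum_{j<k}b_j.$$

Let $m_k:=\min\{g_k,h_k\}\ge0$. Since $g_k=\max\{0,g_k-h_k\}+m_k$, we have $b_k\le a_k+m_k$. Hence

$$g_k+h_k=|g_k-h_k|+2m_k\ge g_k^*+h_k^*+2b_k-3a_k.$$

The hypothesis on $\psi$ therefore yields $\sum_kc_k(2b_k-3a_k)\le3\zeta$. On the other hand, $3L\sum_{k>j}c_k\le c_j$, so $3\sum_kc_ka_k\le\sum_jc_jb_j+O(\zeta)$. It follows that $\sum_kc_kb_k=O(\zeta)$. Thus $g=g^*+O(\zeta)$, which proves the claim. □

### 5.2 Giving player 2 a private convex cost

We next use $\sigma_2>0$. Rows that player 1 never wishes to play still matter to player 2, who fears that they will be played by mistake. Such rows can impose any convex quadratic cost on him.

Let $B\in\mathbb R^{p\times n}$, $c\in\mathbb R^n$ and $R\in\mathbb R^{k\times n}$. Put

$$\chi:=\Big(\frac{2kp}{p+2k}\Big)^{1/2},\qquad\gamma(x):=\Big(\|x\|^2+\sigma_2^2+\frac{2\sigma_2\chi}p\Big)^{1/2}.$$

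In the *auxiliary game* on $\Delta_p\times\Delta_n$, player 1 has the cost $f_1^B$, given by (2.1) with $B$ in place of $A$. Player 2 has the cost

$$\tilde f_2(x,y):=-x^\top By+c^\top y+\|Ry\|^2+\rho_2\gamma(x)\|y\|.\tag{5.1}$$

**Proposition 5.4.** *Let $\sigma_2>0$ and $\varepsilon\in(0,1)$. Put $\bar b:=B^\top\mathbf 1/p+c/(\sigma_2\chi)$ and*

$$
A:=\begin{bmatrix}B\\ \mathbf 1(\mu^2\mathbf 1+\bar b)^\top+\mu\sqrt{\chi/\sigma_2}\,R\\ \mathbf 1(\mu^2\mathbf 1+\bar b)^\top-\mu\sqrt{\chi/\sigma_2}\,R\end{bmatrix}.
$$

*Suppose that $\mu$ exceeds a suitable polynomial in the dimensions, the norms of $B,c,R$, and $1/\varepsilon$. Let $(\tilde x,y)$ be an $\varepsilon$-equilibrium for $A$, and let $x\in\Delta_p$ be the normalized vector of the first $p$ components of $\tilde x$. Then $(x,y)$ is a $2\varepsilon$-equilibrium of the auxiliary game.*

*Proof.* In this proof, the constants in $O(\cdot)$ are polynomial in the dimensions and the norms of $B,c,R$, and do not depend on $\mu$.

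Write $\tilde x=(1-\zeta)(x,0)+\zeta(0,x')$ with $x\in\Delta_p$ and $x'\in\Delta_{2k}$. Then $A^\top\tilde x=\zeta\mu^2\mathbf 1+B^\top x+O(\zeta\mu)$, and hence

$$f_1(\tilde x,y)=f_1^B(x,y)+\zeta\mu^2+O(\zeta\mu)\ge f_1^B(x,y)+\zeta\mu^2/2.$$

Player 1 can deviate to any strategy supported on the first $p$ rows. Therefore $\zeta\le2\varepsilon/\mu^2$, and his regret at $(x,y)$ in the auxiliary game is at most $\varepsilon$.

For player 2, let $e$ be the indicator vector of the last $2k$ rows. Then $\|Pe\|=\chi$. The unit vector $\hat e:=Pe/\chi$ has the entry $-\chi/p$ in the first $p$ places and $\chi/(2k)$ in the others. For any $y'\in\Delta_n$, we have

$$PAy'=\mu^2\chi\hat e+\mu\sqrt{\chi/\sigma_2}\,w+Pb,$$

where $w:=(0,Ry',-Ry')$ and $b:=(By',(\bar b^\top y')\mathbf 1)$. The vector $w$ is orthogonal to $\hat e$ and $Pb$, and $\hat e^\top b=c^\top y'/\sigma_2$. Consequently,

$$\sigma_2\|PAy'\|=\sigma_2\chi\mu^2+c^\top y'+\|Ry'\|^2+O(1/\mu).\tag{5.2}$$

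Let $\delta^*:=-\sigma_2PAy'/\|PAy'\|=-\sigma_2\hat e+O(1/\mu)$. Every $\delta\in\mathcal D_{\sigma_2}$ satisfies

$$-\delta^\top Ay'\le\sigma_2\|PAy'\|-\frac{\|PAy'\|}{2\sigma_2}\|\delta-\delta^*\|^2.$$

The term $\rho_2\|y'\|\|\tilde x+\delta\|$ is $\rho_2$-Lipschitz in $\delta$. So the maximum defining $f_2(\tilde x,y')$ is within $O(\mu^{-2})$ of the value at $\delta^*$. Finally,

$$\|\tilde x+\delta^*\|=\gamma(x)+O(1/\mu),\qquad\tilde x^\top Ay'=\zeta\mu^2+x^\top By'+O(1/\mu).$$

Together with (5.2), this shows that $f_2(\tilde x,\cdot)$ differs from $\tilde f_2(x,\cdot)$ by a constant plus $O(1/\mu)$. The regret of player 2 is therefore at most $2\varepsilon$. □

### 5.3 The reduction

The idea is as follows. Player 2 is confined to a tiny square with coordinate $s$. The worst cost of player 1 contains the term $\sigma\|Pz+\kappa Py\|$ of (2.3), where $z=B^\top x$. We make the vector $Pz+\kappa Py$ very short and nearly parallel to a fixed unit vector $u$. This forces $z$ to track $-\kappa Py$, so that player 1 holds a copy of $s$.

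Two directions of $z$ remain almost free. One is $u$. The other is $Py$, along which a change is absorbed by $\kappa$. They carry the two components of $F(s)-s$ back to player 2.

Let $\theta>0$ be a small rational number, and put $\tau:=\theta^7$. Player 2 has $n:=6+2q$ pure strategies, with unit vectors $e_0,\dots,e_{n-1}$. Define the affine maps

$$
d(s):=2s_1e_1+(1-s_1)e_2+s_2e_3+(1-s_2)e_4-(2+s_1)e_0,\qquad y(s):=e_0+\tau d(s).
$$

Then $\mathbf 1^\top d(s)=0$, and $y(s)\in\Delta_n$ for $s\in[0,1]^2$. Define further

$$
\eta:=Pe_0,\qquad u:=\frac{e_3-e_5}{\sqrt2},\qquad\kappa_0:=\frac\rho{\|e_0+\sigma u\|},\qquad z_0:=-\kappa_0\eta+\theta^5u,
$$

and the affine functions

$$
\begin{aligned}
z(t)&:=z_0-\kappa_0\tau d(\tilde s)+\theta^6\big(-o_1(t)\eta+\sqrt2\,o_2(t)u\big)+\tau\sum_{k=1}^qr_k(t)(e_{4+2k}-e_{5+2k}),\\
a(t)&:=\theta^{11}\psi(t)-z(t)^\top(e_0+\sigma u).
\end{aligned}
$$

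Note that $z(t)\in\mathbf 1^\perp$.

Player 1 has $p:=3+2q$ pure strategies. We parametrize $\Delta_p$ by

$$x(t):=(1-\theta^{12}\mathbf 1^\top t,\ \theta^{12}t),\qquad t\ge0,\quad\mathbf 1^\top t\le\theta^{-12}.$$

Let $B$ be the unique matrix such that $B^\top x(t)=z(t)+a(t)\mathbf 1$ for all $t$. Its entries are $O(\theta^{-12})$. Finally, put $c:=z_0-\rho_2\gamma(x(0))e_0$ and $R:=\theta^{-32}R_0$, where

$$R_0y:=(y_1+2y_2-2\tau\mathbf 1^\top y,\ \ y_3+y_4-\tau\mathbf 1^\top y,\ \ y_5,\dots,y_{n-1}).$$

**Proposition 5.5.** *Suppose that Assumption 1 holds and that $\theta$ is smaller than a suitable inverse exponential in a polynomial of the circuit size. Let $(x(t),\bar y)$ be a $4\theta^{14}$-equilibrium of this auxiliary game. Put*

$$s_1:=\min\{1,\bar y_1/(2\tau)\},\qquad s_2:=\min\{1,\bar y_3/\tau\}.$$

*Then $\|F(s)-s\|^2=O(\theta)$.*

*Proof.* We proceed in four steps.

*Step 1: player 2 is confined to the square.* Comparing coordinates shows that $\|\bar y-y(s)\|=O(\|R_0\bar y\|)$. The penalty $\|Ry\|^2$ vanishes at every $y(s')$, and the other terms of (5.1) are $O(\theta^{-12})$. Hence $\|R_0\bar y\|=O(\theta^{26})$.

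Apart from the penalty, both costs are $O(\theta^{-12})$-Lipschitz. We may therefore replace $\bar y$ by $y:=y(s)$, in the following sense. The strategy $x(t)$ minimizes $f_1^B(\cdot,y)$ up to $O(\theta^{14})$, and $s$ minimizes $s'\mapsto\tilde f_2(x(t),y(s'))$ over $[0,1]^2$ up to $O(\theta^{14})$.

*Step 2: the cost of player 1.* For any feasible $t'$, write $z=z(t')$. Then

$$f_1^B(x(t'),y)=a(t')+z^\top y+\max_{\delta\in\mathcal D_\sigma}\{z^\top\delta+\rho\|x(t')\|\|y+\delta\|\}.$$

Replacing $\|x(t')\|$ by $1$ causes an error $O(\theta^{12})\mathbf 1^\top t'$. We then apply (2.3) with $\alpha=\rho$. Put $v:=z+\kappa Py$ and $\omega:=\|y+\sigma u\|$. We use the identities

$$
-\sigma u^\top z+\frac{\rho^2}{2\kappa}+\frac\kappa2(\|y\|^2+\sigma^2)+\sigma\|v\|
=\sigma(\|v\|-u^\top v)+\frac{(\rho-\kappa\omega)^2}{2\kappa}+\rho\omega
$$

and

$$z^\top(y-e_0)=\tau z_0^\top d(s)+O(\theta^{13})(1+\mathbf 1^\top t').$$

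Up to an additive constant independent of $t'$, they give

$$f_1^B(x(t'),y)=\min_{\kappa>0}\Psi(t',\kappa)+O(\theta^{12})(1+\mathbf 1^\top t'),\tag{5.3}$$

where

$$\Psi(t',\kappa):=\theta^{11}\psi(t')+\sigma(\|v\|-u^\top v)+\frac{(\rho-\kappa\omega)^2}{2\kappa}.$$

All three terms of $\Psi$ are nonnegative. Since $Py=\eta+\tau d(s)$, we have

$$
\begin{aligned}
v={}&(\theta^5+\sqrt2\,\theta^6o_2)u+(\kappa-\kappa_0-\theta^6o_1)\eta\\
&+\tau\big(\kappa d(s)-\kappa_0d(\tilde s)\big)+\tau\sum_kr_k(e_{4+2k}-e_{5+2k}),
\end{aligned}\tag{5.4}
$$

where $o$, $r_k$ and $\tilde s$ are taken at $t'$.

*Step 3: player 1 evaluates the circuit at $s$.* Consider the feasible point $t^*:=t^*(s)$ and $\kappa^*:=\kappa_0+\theta^6o_1(t^*)$. There, (5.4) is a positive multiple of $u$ plus $O(\theta^{13})$, so $\|v\|-u^\top v=O(\theta^{13})$. Also $\omega=\rho/\kappa_0+O(\tau)$, so $\rho-\kappa^*\omega=O(\theta^6)$. Hence

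$$\Psi(t^*,\kappa^*)\le\theta^{11}\psi(t^*)+O(\theta^{12}).$$

From now on, let $t'=t$, and let $\kappa\le\rho\sqrt n$ attain the minimum in (5.3). By Step 1,

$$\Psi(t,\kappa)\le\theta^{11}\psi(t^*)+O(\theta^{12})(1+\mathbf 1^\top t).$$

Since $\mathbf 1^\top t\le(4L)^q\psi(t)$ and $\theta$ is small, this implies $\psi(t)=O(1)$, and thus $t=O(1)$. The same inequality then gives

$$
\psi(t)\le\psi(t^*)+O(\theta),\qquad\|v\|-u^\top v=O(\theta^{11}),\qquad(\rho-\kappa\omega)^2=O(\theta^{11}).
$$

The last estimate yields $\kappa-\kappa_0=O(\theta^5)$. By (5.4), we have $v=O(\theta^5)$. Consequently,

$$\|v-(u^\top v)u\|^2\le2\|v\|(\|v\|-u^\top v)=O(\theta^{16}).\tag{5.5}$$

The vectors $e_1-e_2$, $e_3+e_5-2e_4$ and $e_{4+2k}-e_{5+2k}$ are orthogonal to both $u$ and $\eta$. By (5.4), their inner products with $v$ are, respectively,

$$3\kappa_0\tau(s_1-\tilde s_1)+O(\theta^{12}),\qquad3\kappa_0\tau(s_2-\tilde s_2)+O(\theta^{12}),\qquad2\tau r_k(t).$$

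By (5.5), each of them is $O(\theta^8)$. Since $\tau=\theta^7$ and $\kappa_0>0$, we get $\tilde s-s=O(\theta)$ and $r_k(t)=O(\theta)$. Proposition 5.3 now shows that

$$o(t)=F(s)-s+O(\theta).\tag{5.6}$$

*Step 4: player 2 finds a fixed point.* Let $s'\in[0,1]^2$. By the choice of $B$ and $c$,

$$
\begin{aligned}
\tilde f_2(x(t),y(s'))={}&-a(t)-(z(t)-z_0)^\top y(s')\\
&+\rho_2\big(\gamma(x(t))\|y(s')\|-\gamma(x(0))\,e_0^\top y(s')\big).
\end{aligned}
$$

We have $\|y(s')\|=e_0^\top y(s')+O(\tau^2)$, $e_0^\top y(s')=1+O(\tau)$ and $\gamma(x(t))-\gamma(x(0))=O(\theta^{12})$. So the second line is a constant plus $O(\theta^{14})$.

Moreover, $\eta^\top d(s')=-(2+s_1')$ and $\sqrt2\,u^\top d(s')=s_2'$. It follows that

$$\tilde f_2(x(t),y(s'))=\text{const}-\theta^{13}o(t)^\top s'+O(\theta^{14}),$$

where the constant does not depend on $s'$. By Step 1, $o(t)^\top(s'-s)\le O(\theta)$ for all $s'\in[0,1]^2$. Taking $s'=F(s)$ and using (5.6), we obtain $\|F(s)-s\|^2=O(\theta)$. □

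We can now state the main result.

**Theorem 5.6.** *Fix nonnegative rational radii $\rho_1,\sigma_1,\rho_2,\sigma_2$. If $\sigma_1\sigma_2(\rho_1+\rho_2)=0$, then RNE is solvable in polynomial time. Otherwise, RNE is PPAD-complete.*

*Proof.* By Theorem 4.3 and Proposition 5.1, it remains to prove hardness under Assumption 1.

Given a circuit for $F$, choose $\theta$ of polynomial bit length so small that Proposition 5.5 gives $\|F(s)-s\|\le2^{-N}$, with $N$ as in Section 5.1. Construct $B$, $c$ and $R$ as above. Form $A$ by Proposition 5.4 with $\varepsilon=2\theta^{14}$, taking $\mu$ to be an integer of polynomial bit length.

The entries of $A$ are obtained from rational numbers by arithmetic operations and a bounded number of square roots. We can therefore compute in polynomial time a rational matrix $A'$ whose worst costs differ from those of $A$ by at most $\theta^{14}/2$.

Every $\theta^{14}$-equilibrium for $A'$ is a $2\theta^{14}$-equilibrium for $A$. By Proposition 5.4, it yields a $4\theta^{14}$-equilibrium of the auxiliary game. Proposition 5.5 then provides the point $s$, from which a fixed point of $F$ is computed in polynomial time. Theorem 5.2 completes the proof. □

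Rounding an exact equilibrium gives an $\varepsilon$-equilibrium. The lower bound therefore also applies to the exact solution of the SDCP in [12, 13] and of the linear SOCCP in Section 3, even for two players with no quadratic terms.

## 6 Concluding remarks

In this paper, we classified the robust Nash equilibrium problem for two-person zero-sum games with spherical uncertainty. For fixed rational radii and accuracy given in binary, it is solvable in polynomial time when one of the players is certain about his opponent's strategy, or when both are certain about the cost matrix. In every other case it is PPAD-complete, although an approximation scheme exists. We also obtained a linear complementarity reformulation for $N$-person games with quadratic costs and positive radii.

Some issues remain open. (1) Our hard instances have exponentially large entries. We do not know whether hardness persists for fixed radii and entries in $[-1,1]$; by Theorem 4.4, this would require $1/\varepsilon$ to grow faster than any polynomial, unless PPAD is tractable. (2) For pairwise zero-sum games with three or more players, the complexity under uncertainty in the cost matrices alone is not determined here. (3) It would be useful to have a path-following method that exploits the linear structure of (3.2)–(3.3).

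## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel, *Fast algorithms for rank-1 bimatrix games*, Operations Research, 69 (2021), pp. 613–631.

[2] M. Aghassi and D. Bertsimas, *Robust game theory*, Mathematical Programming, 107 (2006), pp. 231–273.

[3] X. Chen, X. Deng, and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, Journal of the ACM, 56 (2009), Article 14.

[4] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, *The complexity of computing a Nash equilibrium*, SIAM Journal on Computing, 39 (2009), pp. 195–259.

[5] K. Etessami and M. Yannakakis, *On the complexity of Nash equilibria and other fixed points*, SIAM Journal on Computing, 39 (2010), pp. 2531–2597.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] S. Hayashi, N. Yamashita, and M. Fukushima, *Robust Nash equilibria and second-order cone complementarity problems*, Journal of Nonlinear and Convex Analysis, 6 (2005), pp. 283–296.

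[8] R. Kannan and T. Theobald, *Games of fixed rank: a hierarchy of bimatrix games*, Economic Theory, 42 (2010), pp. 157–173.

[9] N. Lanzetti, S. Fricker, S. Bolognani, F. Dörfler, and D. Paccagnan, *Strategically robust game theory via optimal transport*, arXiv:2507.15325, 2025.

[10] J. McMahan, G. Artiglio, and Q. Xie, *Roping in uncertainty: robustness and regularization in Markov games*, in Proceedings of the 41st International Conference on Machine Learning, 2024.

[11] R. Mehta, *Constant rank bimatrix games are PPAD-hard*, in Proceedings of the 46th ACM Symposium on Theory of Computing, 2014. Theorem numbers refer to arXiv:1402.3350.

[12] R. Nishimura, *Semidefinite programming reformulation for a class of robust optimization problems and its application to robust Nash equilibrium problems*, thesis, Graduate School of Informatics, Kyoto University, 2009.

[13] R. Nishimura, S. Hayashi, and M. Fukushima, *Semidefinite complementarity reformulation for robust Nash equilibrium problems with Euclidean uncertainty sets*, Journal of Global Optimization, 53 (2012), pp. 107–120.

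[14] C. H. Papadimitriou, *On the complexity of the parity argument and other inefficient proofs of existence*, Journal of Computer and System Sciences, 48 (1994), pp. 498–532.
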